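\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Computing Optimal Strategies to High Precision for a Search Game with Travel Times Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a zero-sum game in which a hider picks one of $n$ boxes, and a searcher, who may overlook the hider, inspects boxes so as to minimize the expected time to detection. The boxes are grouped into sites, and travel between sites takes time. With the data and the error tolerance written in binary, we prove that it is PSPACE-complete to compute the value of the game, a near-optimal hiding strategy, or the optimal expected search time against a given hiding strategy. Two sites suffice, one of which contains a single box. The hard instances have exponentially small detection probabilities and tolerance. We also show that the tasks take polynomial time with one site, and with any fixed number of sites if the detection probabilities are at least inverse polynomial. For any fixed number of sites, the value has a fully polynomial-time approximation scheme.
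\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a game $G$ between a hider and a searcher, played on $n$ boxes that are grouped into \emph{sites}. The hider selects a box and stays there. Each search of box $i$ lasts $t_i>0$ and, if the hider is in that box, succeeds with probability $\alpha_i\in(0,1)$, independently of other searches. The searcher moves instantly between boxes at the same site, but needs a known time to travel between sites. The payoff, maximized by the hider and minimized by the searcher, is the expected time until a search succeeds.

With a single site, $G$ is the classical game of Bram (1963) and Roberts and Gittins (1978), extended to arbitrary search times by Clarkson, Lin and Glazebrook (2023); see Lidbetter (2025) for a review. Its theory rests on Blackwell's index rule, reported in Matula (1964). If the hider is in box $i$ with probability $p_i$, and that box has been searched $m_i$ times, then it is optimal to search next a box that maximizes $p_i\alpha_i(1-\alpha_i)^{m_i}/t_i$. Clarkson and Lin (2024) build on this rule to compute the value and both players' optimal strategies to any accuracy. They point to the absence of travel times as an important reason why the game is tractable, and leave the game with travel open.

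Against a known hiding strategy, search with a switching time between two boxes goes back to Gilbert (1959) and Kisi (1966), and L\"ossner and Wegener (1982) treat $n$ boxes. Wegener (1985) proves that the problem with switching costs is NP-hard, as do Trummel and Weisinger (1986) for a searcher confined to a graph. Kasthurirangan et al.\ (2025) give algorithms and hardness results for a version with a deadline. Games with travel have mostly been studied under perfect detection, for example by Kikuta (1990) and Baston and Kikuta (2015), and such games are NP-hard on general graphs (von Stengel and Werchner, 1997). To our knowledge, NP-hardness is the strongest lower bound available for $G$ or its best-response problem, and it is known only when the number of sites is unbounded. One might therefore expect a few sites to pose no real difficulty.

This paper shows that the second site already makes the game as hard as any number of sites can. Suppose that the data and the error tolerance are written in binary. We prove that three tasks are PSPACE-complete: computing the value, computing a near-optimal hiding strategy, and computing the payoff of a best response. They remain so with two sites, where the searcher has no route to choose. With one site, all three take polynomial time. Our hard instances use exponentially small detection probabilities and an exponentially small tolerance. We show that, for a fixed number of sites, the value is easy to compute if either the smallest detection probability or the relative tolerance is inverse polynomial.

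PSPACE-completeness is known for several problems of periodic optimization, including those of Orlin (1981), cyclic routing (Ho and Ouaknine, 2015) and pinwheel scheduling (Fotakis et al., 2026). In those problems, a schedule can record many bits in the states of its individual tasks. Our reduction instead carries a whole computation in one number, the timing of the current trip between the two sites. It must also cope with a hider who chooses the prior, so that the instance cannot be written into the prior directly. We borrow two ideas from complexity theory. One is to evaluate a formula by moving through a narrow planar maze, as in Barrington et al.\ (1998). The other is to recover the binary digits of a counter from its residues with shallow circuits, as G\"oller and Lohrey (2010) do for one-counter processes.

Section~\ref{sec:prelim} defines the tasks and solves them in polynomial space. Section~\ref{sec:hard} proves hardness. Section~\ref{sec:easy} treats the tractable cases, and Section~\ref{sec:conclude} concludes.

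\section{Preliminaries}\label{sec:prelim}

We assume that travel times satisfy the triangle inequality and that the searcher starts at a specified site. A pure search strategy is an infinite \emph{search sequence} $\xi$ of boxes. Let $u(i,\xi)$ be the expected time at which the first successful search ends, including travel, when the hider is in box $i$. We extend $u$ linearly to hiding strategies $\p=(p_1,\dots,p_n)$ and to finite mixtures $\theta$ of search sequences, and write
\[
u(\p)\equiv\inf_\xi u(\p,\xi).
\]
The hider has finitely many pure strategies and payoffs are nonnegative, so $G$ has a value $v^*=\max_{\p}u(\p)$ (Blackwell and Girshick, 1954). We write $\bar u(\p)$ for the counterpart of $u(\p)$ when all travel times are set to zero. It is attained by the index rule.

\begin{definition}\label{def:tasks}
In each of the following tasks, the input is a game with rational data and a rational tolerance $\zeta>0$, all written in binary.
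\begin{itemize}
\item \textsc{Value}: find a number within $\zeta$ of $v^*$.
\item \textsc{Hiding}: find a hiding strategy $\p$ with $u(\p)\ge v^*-\zeta$.
\item \textsc{Response}: given also a rational $\p$, find a number within $\zeta$ of $u(\p)$.
\end{itemize}
We call a task \emph{PSPACE-complete} if it can be solved in polynomial space, and every problem in PSPACE can be decided in polynomial time from any valid answer to one instance of the task.
\end{definition}

A \emph{step} consists of one search and the travel that precedes it. Let $\tau$ be the longest possible duration of a step, let $t_{\min}$ and $\alpha_{\min}$ be the smallest $t_i$ and $\alpha_i$, and put $M\equiv n\tau/\alpha_{\min}$. From any site, cycling through the boxes finds the hider in expected time at most $M$. Let $u_H(\p)$ be the least expected time spent by a searcher who gives up after $H$ steps.

\begin{lemma}\label{lem:trunc}
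For every $\p$ and $H\ge1$,
\[
u_H(\p)\le u(\p)\le u_H(\p)+\frac{M^2}{Ht_{\min}}.
\]
If every $\alpha_i$ and $p_i$ changes by at most $\eta$, then $u_H(\p)$ changes by at most $H\tau(H+n)\eta$.
\end{lemma}

\begin{proof}
The first inequality is clear. Under a sequence attaining $u_H(\p)\le M$, all $H$ searches fail with probability at most $M/(Ht_{\min})$. Cycling through the boxes afterwards gives the second inequality. Finally, the expected time spent is a sum of $H$ terms, each a duration of at most $\tau$ multiplied by $\sum_ip_i(1-\alpha_i)^{m_i}$ for some $m_i\le H$. Each such multiplier changes by at most $(H+n)\eta$.
\end{proof}

Thus a horizon $H$ with polynomially many binary digits determines $u(\p)$ to within $\zeta$. Likewise, rounding the $\alpha_i$ and $p_i$ to polynomially many digits changes $u(\p)$ by less than $\zeta$, uniformly in $\p$.

\begin{proposition}\label{prop:member}
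For any number of sites, all three tasks can be solved in polynomial space.
\end{proposition}

\begin{proof}
Form a graph whose nodes record the current site and the number of searches made in each box. An arc represents a step, and its length is the duration of the step times the probability that the hider is still undetected. Then $u_H(\p)$ is the length of a shortest path with $H$ arcs from the initial node. Nodes have names of polynomial length, and arc lengths can be computed to polynomially many digits by repeated squaring. Following Savitch (1970), try each final node and each middle node, and recurse on the two halves. The recursion has depth $O(\log H)$, so this solves \textsc{Response} in polynomial space. By Lemma~\ref{lem:trunc}, enumerating an exponentially fine grid of hiding strategies then solves the other two tasks.
\end{proof}

We need two more results. The first is proved in Appendix~\ref{app:index}.

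\begin{lemma}\label{lem:index}
The number $\bar u(\p)$ can be computed to within $\zeta$ in polynomial time.
\end{lemma}

The second is due to Beame, Cook and Hoover (1986); see Chiu, Davida and Litow (2001) for a version with a stronger uniformity property.

\begin{theorem}\label{thm:crt}
In time polynomial in $\nu$, one can construct Boolean circuits of fan-in two and depth $O(\log\nu)$ that compute the binary digits of any integer $0\le m<2^\nu$ from the binary digits of its residues modulo the first $\nu$ primes.
\end{theorem}

\section{Hardness of Computing Optimal Strategies}\label{sec:hard}

This section proves the main result.

\begin{theorem}\label{thm:main}
With the data and tolerance written in binary, each of \textsc{Value}, \textsc{Hiding} and \textsc{Response} is PSPACE-complete. This holds even if there are two sites, the travel time is the same in both directions, and the searcher's starting site contains only one box.
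\end{theorem}

We reduce from deciding the truth of a quantified Boolean formula, which is PSPACE-complete (Stockmeyer and Meyer, 1973). Section~\ref{sec:rationale} explains the idea and introduces an intermediate problem. Sections~\ref{sec:token} and~\ref{sec:visits} show that this problem is hard, and Section~\ref{sec:game} embeds it in the search game. Section~\ref{sec:discuss} discusses consequences.

The reduction chooses three large integers, $K$, $J$ and $P_*$, in that order. At each stage, $O(\cdot)$ refers to the limit in which the newest of them grows. The hidden constants may depend on everything chosen earlier. Each is bounded by a fixed polynomial in the earlier parameters and their reciprocals. Hence each integer is sufficiently large once it exceeds a power of two with polynomially many digits.

\subsection{Rationale of the Reduction}\label{sec:rationale}

Place one slow box at the searcher's home site and several quick boxes at the far site. The searches of the slow box act as a clock. Without travel, the index rule would schedule the searches of each far box at regular intervals on this clock. With travel, the searcher wants to combine several far searches in one visit. When detection probabilities are small, the loss from making a search early or late is nearly quadratic in its displacement. This leads to the following problem.

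\begin{definition}\label{def:visit}
A \emph{visit problem} consists of odd periods $P_1,\dots,P_r$, an odd common multiple $L$ of the periods, weights $w_1,\dots,w_r$, and a visit cost $D$. All are positive integers, and $w_1\ge2D$. Each multiple of $P_i$ in $[0,L]$ carries a \emph{demand} of weight $w_i$. A \emph{plan} is a set $Y\subseteq\{0,1,\dots,L\}$ of \emph{visits} that contains $0$ and $L$. Its cost is
\[
D(|Y|-1)+\sum_{i=1}^r w_i\sum_{k=0}^{L/P_i}\dist(kP_i,Y)^2 .
\]
Write $\varphi$ for the least cost and $U$ for the union of all optimal plans.
\end{definition}

The next proposition says that it is hard to locate the optimal visits near a given point.

\begin{proposition}\label{prop:visit}
From a quantified Boolean formula one can compute, in polynomial time, a visit problem and positive integers $X<L$ and $R$ with the following properties. We have $X\notin U$. If $X-a$ and $X+b$ are the nearest points of $U$ to the left and right of $X$, then $a<b$. If the formula is true, then
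\begin{equation}\label{eq:three}
a<R,\qquad ab<2R^2,\qquad b-a>R .
\end{equation}
If it is false, all three inequalities hold strictly in the opposite direction.
\end{proposition}

The demands in Definition~\ref{def:visit} are symmetric under reflection, and this symmetry lets us handle the hider. By alternating an optimal plan with its mirror image, the searcher is on time on average in every box, which nearly equalizes the hider's payoffs. We then add one more box, the \emph{probe}, whose payoff is equalized only if it is searched on average at position $X$. The searcher must randomize between the visits at $X-a$ and $X+b$, and the hider must leave the searcher indifferent between them. The optimal probability of hiding in the probe therefore reveals $b-a$, while the value reveals $ab$.

\subsection{From a Formula to a Moving Token}\label{sec:token}

Consider a token that occupies one of the \emph{lanes} $0,1,\dots,h$. A \emph{move} $\ell\to\ell'$ between adjacent lanes sends the token to $\ell'$ if it is in $\ell$, and otherwise does nothing. An \emph{instruction} consists of a move, a modulus, and a set of residues. It is \emph{active} in round $m$ if $m$ has one of those residues. A \emph{program} is a list of instructions. In each round, the moves of the active instructions are applied in order.

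\begin{lemma}\label{lem:token}
From a quantified Boolean formula one can compute, in polynomial time, a program and a number $\nu$ with the following properties. The numbers $\nu$ and $h\ge1$ and all moduli are polynomially bounded. After rounds $0,1,\dots,2^\nu-1$, a token started in lane $0$ is in lane $h$ if the formula is true, and in lane $0$ if it is false.
\end{lemma}

\begin{proof}
Let $T$ be a complete binary tree of height $j$, with truth values at the leaves and NOR gates elsewhere. Take the $2j+2$ lanes $-(j+1),\dots,-1,1,\dots,j+1$, with $-1$ adjacent to $1$. For a sign $\sigma$, call $-\sigma(j+1)$ the source and $\sigma(j+1)$ the target. We define a list of moves $W(T,\sigma)$. If $j=0$, it consists of $-\sigma\to\sigma$ when the leaf is true, and is empty otherwise. If $j\ge1$ and the root has subtrees $T_1$ and $T_2$, it consists of
\begin{enumerate}
\item[(a)] the moves that carry a token, lane by lane, from the source to lane $\sigma j$;
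\item[(b)] $W(T_1,-\sigma)$ followed by $W(T_2,-\sigma)$;
\item[(c)] the moves $\sigma j\to\sigma(j+1)$ and $-\sigma j\to-\sigma(j+1)$.
\end{enumerate}
No move starts from the target or from outside these lanes. Moreover, a token at the source ends at the target if $T$ is true, and at the source otherwise. Indeed, by induction, after (b) the token is in lane $\sigma j$ if both subtrees are false and in lane $-\sigma j$ otherwise. We use this construction twice.

First, after adding dummy variables, the formula has an even number $\nu$ of variables, the quantifiers $\forall\exists\cdots\forall\exists$, and a quantifier-free part $\psi$ in conjunctive normal form. Two levels of NOR gates compute an AND of two ORs. So the formula is evaluated by the tree $T$ of height $\nu$ whose leaf $m$ holds the value of $\psi$ on the binary digits of $m$. Within $W(T,+1)$, parts (a) and (c) depend only on the height of the node. Hence $W(T,+1)$ is obtained by doing the following for $m=0,\dots,2^\nu-1$:
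\begin{itemize}
\item for $j=\nu,\dots,1$, perform part (a) of height $j$ if $2^j$ divides $m$;
\item perform the leaf move if $\psi$ holds on the digits of $m$;
\item for $j=1,\dots,\nu$, perform part (c) of height $j$ if $2^j$ divides $m+1$.
\end{itemize}
This is a fixed list of polynomially many moves, each subject to a condition on the digits of $m$. Its source is the lowest lane and its target is the highest.

Second, by Theorem~\ref{thm:crt}, each condition is computed by a circuit of logarithmic depth whose inputs test whether $m$ modulo a small prime lies in a given set. Unfold the circuit into a formula and express its gates by NOR gates. The negation of a test is a test, so the identity $x=\mathrm{NOR}(\neg x,\neg x)$ lets us pad all leaves to the same depth. Each condition thus becomes a complete NOR tree of a common logarithmic height $e$. Insert $2e$ new lanes between every two adjacent old lanes. Replace each conditional move $\ell\to\ell'$ by the list $W$ of its tree, with source $\ell$ and target $\ell'$. A leaf move becomes an instruction that is active when its test holds, and all other moves are always active. On a token in an old lane, this list has the same effect as the conditional move. Renumbering the lanes from $0$ gives the program.
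\end{proof}

\subsection{From the Token to a Visit Problem}\label{sec:visits}

We first describe the path of the token as the minimizer of an energy. Identify lane $\ell$ with the number $2\ell-h$ in $I\equiv\{-h,-h+1,\dots,h\}$, so that one element of $I$ lies between any two adjacent lanes. We use three kinds of function $V:I\to\mathbb Z$. The \emph{plain} function equals $0$ on the lanes and $2$ elsewhere. The \emph{bridge} of a move $\ell\to\ell'$ is plain except that it equals $-2$ at the element between $\ell$ and $\ell'$. The \emph{gate} of the move is plain except that it equals $1$ at lane $\ell$.

Let the program have $S$ instructions, and put $N\equiv(3S+3)2^\nu$. Define $V_1,\dots,V_N$ by listing $3S+3$ functions for each round: one plain function, then a triple for each instruction, then two plain functions. The triple is (plain, bridge, gate) if the instruction is active, and (plain, plain, plain) otherwise. Make two exceptions: $V_1$ equals $0$ at $-h$ and $1$ elsewhere, and $V_N$ is identically $0$. For $\beta\in I^N$, define the integer
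\[
E(\beta)\equiv\sum_{c=1}^NV_c(\beta_c)+\sum_{c=1}^{N-1}(\beta_c-\beta_{c+1})^2 .
\]
Put $\beta^*\equiv h$ if the formula is true, and $\beta^*\equiv-h$ otherwise.

\begin{lemma}\label{lem:energy}
The minimum of $E$ is $0$, and every minimizer has $\beta_{N-2}=\beta_{N-1}=\beta_N=\beta^*$.
\end{lemma}

\begin{proof}
For each triple $c-1,c,c+1$, group the five terms
\[
\bigl[V_{c-1}(\beta_{c-1})+(\beta_{c-1}-\beta_c)^2\bigr]+V_c(\beta_c)+\bigl[V_{c+1}(\beta_{c+1})+(\beta_c-\beta_{c+1})^2\bigr].
\]
If $V_c(\beta_c)\ge0$, the sum is nonnegative. It vanishes exactly when all three coordinates equal the same lane and no gate closes that lane. If $V_c(\beta_c)=-2$, then $\beta_c$ lies between the lanes of an active move $\ell\to\ell'$. Each bracket is then at least $1$, and the sum vanishes exactly when $\beta_{c-1}$ is lane $\ell$ or $\ell'$ and $\beta_{c+1}$ is lane $\ell'$. So the group is nonnegative, and it can vanish exactly when the instruction takes lane $\beta_{c-1}$ to lane $\beta_{c+1}$.

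The remaining terms are nonnegative. They vanish exactly when $\beta_1=-h$ and the path stays in its lane outside the triples. Hence the paths with $E(\beta)=0$ exist and follow the token, and Lemma~\ref{lem:token} gives their final lane.
\end{proof}

Next we realize this energy in a \emph{window problem} on the real interval $[0,N]$. Define
\[
C_c(x)\equiv V_c(x)+4x^2\quad(1<c<N),\qquad C_c(x)\equiv V_c(x)+2x^2\quad(c=1,N).
\]
The second differences of $V_c$ are at least $-4$, and those of $V_1$ and $V_N$ are at least $-1$. So each $C_c$ is strictly convex on $I$. Also,
\begin{equation}\label{eq:energy}
\sum_{c=1}^NC_c(\beta_c)-\sum_{c=1}^{N-1}(\beta_c+\beta_{c+1})^2=E(\beta).
\end{equation}
Let $K$ be a large integer. Place a \emph{heavy} demand of weight $K$ at each integer in $[0,N]$. In each \emph{cell} $[c-1,c]$, place $2h$ \emph{light} demands of weight $1$ at the points
\begin{equation}\label{eq:light}
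c-\frac12+\frac{C_c(x)-C_c(x-1)}{8K},\qquad x=-h+1,\dots,h,
\end{equation}
which increase strictly with $x$. A \emph{window plan} is a finite set $Y\subset[0,N]$ containing $0$ and $N$. Its cost is $D_0(|Y|-1)$, where $D_0\equiv2hN+1$, plus the weighted sum of squared distances from the demands to $Y$.

\begin{lemma}\label{lem:window}
For large $K$, every window plan whose cost is within $K^{-2}$ of the minimum consists of visits $y_0<\dots<y_N$ with
\[
y_c=c+\beta^*/K+O(K^{-3/2}),\qquad c=N-2,\ N-1 .
\]
\end{lemma}

\begin{proof}
Let $y_c$ be a visit nearest to the integer $c$. Adding a visit at $c$ costs $D_0$ and saves at least $K(y_c-c)^2$, so $y_c=c+O(K^{-1/2})$. Deleting all visits other than $y_0,\dots,y_N$ leaves the cost of the heavy demands unchanged, and raises that of the light demands by at most $2hN=D_0-1$. Hence there are no other visits. Serve each demand by a nearest visit. In cell $c$, there is then some $\beta_c\in I$ such that the demands in \eqref{eq:light} with $x\le\beta_c$ are served by $y_{c-1}$ and the rest by $y_c$.

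We compute the cost of this way of serving the demands, for arbitrary $\beta\in I^N$ and arbitrary $y_1,\dots,y_{N-1}$. If every $y_c$ equals $c$, the identity $(\frac12+z)^2-(\frac12-z)^2=2z$ shows that cell $c$ costs $C_c(\beta_c)/(4K)$ plus a constant. For $0<c<N$, the visit $y_c$ serves one heavy demand, $h-\beta_c$ light demands near $c-\frac12$, and $h+\beta_{c+1}$ light demands near $c+\frac12$. These have total weight $K_c=K+O(1)\ge K$ and weighted mean
\[
\bar y_c=c+\frac{\beta_c+\beta_{c+1}}{2K}+O(K^{-2}).
\]
Moving the visit from $c$ to $y_c$ changes their cost by $K_c(y_c-\bar y_c)^2-K_c(c-\bar y_c)^2$. By \eqref{eq:energy}, the total cost is a constant plus
\begin{equation}\label{eq:wincost}
\frac{E(\beta)}{4K}+\sum_{c=1}^{N-1}K_c(y_c-\bar y_c)^2+O(K^{-2}).
\end{equation}
The first two terms are nonnegative and can be made to vanish together. For the given plan they are therefore both $O(K^{-2})$. Since $E(\beta)$ is an integer, it is $0$, and $y_c=\bar y_c+O(K^{-3/2})$. Now apply Lemma~\ref{lem:energy}.
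\end{proof}

In a visit problem, all progressions of demands pass through $0$. The last step is to detune their periods slightly, so that they drift into the positions of the window problem far from the origin.

\begin{proof}[Proof of Proposition~\ref{prop:visit}]
The indices $c=1,\dots,N$ split into polynomially many residue classes on each of which $C_c$ is a fixed function. Indeed, at a given place within the triple of a given instruction, $C_c$ depends only on the round $m$ modulo that instruction's modulus. For the first place in a round, use the classes $m\equiv0\pmod{2^\nu}$ and $m\equiv2^j\pmod{2^{j+1}}$ for $0\le j<\nu$. For the last place, do the same with $m+1$. The second-to-last place needs one class.

The demands of the window problem are therefore the points in $[0,N]$ of polynomially many progressions $o_i+\pi_i\mathbb Z$, for $i=2,\dots,r$. Here $\pi_i$ is a positive integer, $o_i\in[0,\pi_i)$ is rational, and the weight $w_i$ is $1$ or $K$. Add one more progression with $o_1=0$ and $\pi_1=N$.

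Let $J$ be a large integer, and put $R\equiv J^2$ and $Q\equiv3R$. Let $P_i$ be an odd integer within $1$ of $Q(J+o_i)/\lfloor J/\pi_i\rfloor$. For integers $l$ with $|l|\le N+2$, we have
\begin{equation}\label{eq:drift}
\frac{(\lfloor J/\pi_i\rfloor+l)P_i}{Q}-J=o_i+l\pi_i+O(1/J).
\end{equation}
Put $D\equiv Q^2D_0$ and $w_1\equiv2D$, and let $L$ be an odd common multiple of the $P_i$ that exceeds $Q(J+N+1)$. This defines the visit problem.

An optimal plan contains every multiple of $P_1$, since adding a missing one would save at least $2D$ at a cost of $D$. It is therefore optimal separately between any two consecutive multiples. Change coordinates by $x\mapsto x/Q-J$ and divide costs by $Q^2$. By \eqref{eq:drift}, two consecutive multiples of $P_1$ now lie within $O(1/J)$ of $0$ and $N$. The problem between them differs from the window problem only in that endpoints and demands are displaced by $O(1/J)$ and visits lie on a grid of mesh $1/Q$. The two heavy demands at the ends may fall outside the interval, but they cost $O(1/J)$ in either case.

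Moving each visit by $O(1/J)$ thus turns a plan for either problem into a plan for the other, at an extra cost of $O(1/J)$. Take $J$ so large that all these errors together are below $K^{-2}$. By Lemma~\ref{lem:window}, in the original coordinates, every optimal plan has consecutive visits at
\[
Q\bigl(J+c+\beta^*/K+O(K^{-3/2})\bigr),\qquad c=N-2,\ N-1,
\]
where the hidden constant depends on neither $K$ nor $J$. With $X\equiv Q(J+N-2)+R$, we obtain
\[
\frac aR=1-\frac{3\beta^*}K+O(K^{-3/2}),\qquad
\frac bR=2+\frac{3\beta^*}K+O(K^{-3/2}),\qquad
\frac{ab}{R^2}=2-\frac{3\beta^*}K+O(K^{-3/2}).
\]
The claims follow from the sign of $\beta^*$.
\end{proof}

\subsection{From the Visit Problem to the Search Game}\label{sec:game}

Fix the visit problem and the numbers $X,R,a,b$ of Proposition~\ref{prop:visit}. Let $P_*$ be a large multiple of $4L$, and put
\[
\eps\equiv\frac{18L-12X}{P_*^2},\qquad P_0\equiv1,\qquad w_*\equiv\frac1{L^2},\qquad \gamma\equiv\frac{\eps^2}{L^2P_*}.
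\]
Note that $\eps^3=\gamma\cdot O(1/P_*)$, so errors of order $\eps^3$ are small compared with $\gamma$.

The searcher starts at the home site, which contains only box $0$. The far site contains boxes $1,\dots,r$ and the probe, labeled $*$. The travel time is $\eps^3D/2$ in each direction. The search times are $t_0\equiv1$ and $t_i\equiv2\eps w_i$ for each far box $i$. For every box,
\[
1-\alpha_i\equiv e^{-\eps P_i}.
\]
In the terminology of Clarkson and Lin (2024), this is a cyclic game. We round the $\alpha_i$ to rationals at the end.

Number the searches of each box by $k=0,1,\dots$. Given $x\in[0,L]$, assign search $k$ of box $i$ the \emph{due date} $d_{i,k}\equiv d_i+kP_i$, where
\[
d_0\equiv\frac12,\qquad d_i\equiv\frac{P_i+1}2\quad(1\le i\le r),\qquad d_*\equiv\frac{P_*+1}2-\frac{3L}2+x .
\]
Define the hiding strategy $\p^x$ by
\[
p^x_i\equiv\frac{t_ie^{-\eps d_i}}{\alpha_iZ},
\]
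where $Z$ normalizes the sum. Then $Z=1/\eps+O(1)$ and $p^x_0=1-O(\eps)$. These and all later estimates are uniform in $x$. Search $k$ of box $i$ is the one that finds the hider with probability $t_ie^{-\eps d_{i,k}}/Z$, so the index rule performs the searches in order of due date.

Put $z_m\equiv(L+1)/2+mL$, and call $[z_m,z_{m+1}]$ \emph{block} $m$, for $m\ge0$. Since $L/P_i$ is odd, the due dates of box $i\in\{1,\dots,r\}$ in block $m$ are $z_m$ plus the multiples of $P_i$ in $[0,L]$. Each block is thus a copy of the visit problem. The due dates of the probe are the points $z_m+x$ for
\begin{equation}\label{eq:probeblocks}
m=\frac{P_*}{2L}-2+k\frac{P_*}L,\qquad k=0,1,\dots,
\end{equation}
and all these $m$ are even.

We now decompose the payoff of a search sequence $\xi$ against $\p^x$. We may assume that $\xi$ searches every box infinitely often, as its payoff is otherwise infinite. The payoff is the sum over all searches of the completion time multiplied by the probability of finding the hider at that search. Take two searches with durations $t,t'$ and due dates $d<d'$. Whichever is made first delays the other. This contributes $tt'e^{-\eps d'}/Z$ if they are made in order of due date, and $tt'e^{-\eps d}/Z$ if they are \emph{inverted}. Consequently,
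\begin{equation}\label{eq:decomp}
u(\p^x,\xi)-\bar u(\p^x)=\frac1Z\sum_{\text{inverted pairs}}tt'\bigl(e^{-\eps d}-e^{-\eps d'}\bigr)+\text{expected travel time}.
\end{equation}

The \emph{slot} of a far search is the number of searches of box $0$ that precede it. A far search with slot $y$ and due date $d$ is inverted with search $k$ of box $0$ exactly when $k+\frac12$ lies strictly between $y$ and $d$. Summing over these $k$, define
\[
F(y,d)\equiv\frac2\eps\sum_k\bigl|e^{-\eps d}-e^{-\eps(k+1/2)}\bigr|,\qquad
f(y,d)\equiv2\sum_k\bigl|d-k-\tfrac12\bigr|=(y-d)^2-\dist(d,\mathbb Z)^2 .
\]
The function $F(y,d)$ does not decrease as $y$ moves away from $d$ on either side, and
\begin{equation}\label{eq:F}
F(y,d)=(1+O(\eps))\,e^{-\eps d}f(y,d)\qquad\text{if }|y-d|\le3L .
\end{equation}
Let $\mathcal Y$ be the set of occupied slots. Writing $y_{i,k}$ for the slot of search $k$ of far box $i$, put
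\[
\Psi\equiv D\sum_{y\in\mathcal Y}e^{-\eps y}+\sum_{i\ne0}\sum_{k\ge0}w_iF(y_{i,k},d_{i,k}).
\]
The inversions involving box $0$ contribute to \eqref{eq:decomp} exactly $\eps^2/Z$ times the second term of $\Psi$. Each occupied slot $y$ requires two crossings between the sites. Each is made with probability at least $p^x_0e^{-\eps y}$, the probability that the hider is in box $0$ and undetected. Therefore
\begin{equation}\label{eq:Psi}
u(\p^x,\xi)-\bar u(\p^x)\ge(1-O(\eps))\,\eps^3\Psi .
\end{equation}

The next two lemmas give matching bounds for the two players. Write
\[
B(x)\equiv\bar u(\p^x)+\eps^2\varphi/L .
\]

\begin{lemma}\label{lem:lower}
For $x\in[0,L]$, we have $u(\p^x)\ge B(x)+\gamma\min_{y\in U}f(y,x)-O(\eps^3)$.
\end{lemma}

\begin{proof}
We bound $\Psi$ from below over all assignments of far searches to slots. Suppose that the search of box $1$ due at $z_m$ has a slot other than $z_m$. By \eqref{eq:F}, monotonicity and $w_1\ge2D$, it contributes at least $De^{-\eps z_m}$. Moving it to slot $z_m$ therefore does not increase $\Psi$, so we may assume that every $z_m$ is occupied. By monotonicity, we may then assume that each search due in a block has its slot in that block.

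The occupied slots of block $m$, shifted by $-z_m$, now form a plan. Charge to this block the slots in $(z_m,z_{m+1}]$ and the searches due in its interior. By \eqref{eq:F}, they contribute at least $(1-O(\eps))e^{-\eps z_m}\varphi$.

Put $g\equiv\min_{y\in U}f(y,x)\le L^2$. In the blocks \eqref{eq:probeblocks}, we may replace $\varphi$ by $\varphi+w_*g$ in this bound. Indeed, either the plan is optimal, and then the probe is searched at a point of $U$, or the plan costs at least $\varphi+1\ge\varphi+w_*g$. Finally,
\begin{equation}\label{eq:sums}
\sum_{m\ge0}e^{-\eps z_m}=\frac1{\eps L}+O(1),\qquad
\sum_{m\text{ in }\eqref{eq:probeblocks}}e^{-\eps z_m}=\frac1{\eps P_*}+O(1).
\end{equation}
Hence $\Psi\ge\varphi/(\eps L)+w_*g/(\eps P_*)-O(1)$, and the lemma follows from \eqref{eq:Psi}.
\end{proof}

\begin{lemma}\label{lem:upper}
For each $y\in U$, there is a mixed search strategy $\theta_y$ such that
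\begin{enumerate}
\item[(i)] $u(i,\theta_y)=u(0,\theta_y)$ for $i=1,\dots,r$, and $u(*,\theta_y)=u(0,\theta_y)+y-X$;
\item[(ii)] $u(\p^x,\theta_y)=B(x)+\gamma f(y,x)+O(\eps^3)$ for all $x\in[0,L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an optimal plan containing $y$, and assign each demand to a nearest visit. By optimality, every visit receives a demand. Use this assignment in the even blocks and its mirror image in the odd blocks, treating the due dates before $z_0$ as part of a block $-1$. For each box $i\in\{1,\dots,r\}$, the slots are then nondecreasing in $k$. The \emph{lateness}, meaning slot minus due date, has period $2L/P_i$ in $k$ and sums to zero over a period. Assign the searches of the probe to the slots $z_m+y$, for $m$ in \eqref{eq:probeblocks}. These slots are already occupied.

For $\sigma\in\{-1,0,1\}^{r+1}$, indexed by the far boxes, add $2L\sigma_i$ to every slot of box $i$ and replace any negative slot by $0$. Let $\xi_\sigma$ be a search sequence with these slots. It does not depend on $x$, and every far search has its slot within $3L$ of its due date.

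\emph{Payoffs in individual boxes.} Up to slot $s$, each far box $i$ is searched $s/P_i+O(1)$ times. So any search in slot $s$, and also the $s$th search of box $0$, ends at time
\[
\kappa s+O(\eps)+O(\eps^3s),\qquad\text{where }\kappa\equiv1+\sum_{i\ne0}t_i/P_i=1+O(\eps).
\]
The last error term accounts for travel. We need the mean of $s$ at the successful search. For every box, including the probe, $\eps^3P_i^4=O(\eps)$, and hence
\[
\sum_{k\ge0}\alpha_i(1-\alpha_i)^k\,kP_i=\frac{P_i}{e^{\eps P_i}-1}=\frac1\eps-\frac{P_i}2+\frac{\eps P_i^2}{12}+O(\eps).
\]
There are three cases.
\begin{itemize}
\item For box $0$, we have $s=k+1$, so the mean is $1/\eps+\frac12+O(\eps)$.
\item For $1\le i\le r$, the partial sums of the lateness are $O(1)$, so summation by parts shows that its mean is $O(\alpha_i)=O(\eps)$. Raising negative slots affects $O(1)$ searches and also contributes $O(\eps)$. The mean slot is $1/\eps+\frac12+2L\sigma_i+O(\eps)$.
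\item For the probe, no slot is negative, and $\eps P_*^2/12=3L/2-X$. The mean slot is $1/\eps+\frac12+y-X+2L\sigma_*+O(\eps)$.
\end{itemize}
Let $\mathbf e_\sigma$ be the vector of differences $u(i,\xi_\sigma)-u(0,\xi_\sigma)$ over the far boxes, with $y-X$ subtracted from the entry of the probe. We have shown that $\|\mathbf e_\sigma-2L\sigma\|_\infty\le\Delta$ for all $\sigma$, for some $0<\Delta=O(\eps)$.

\emph{Mixing.} We may assume that $\Delta\le L$. For any vector $\mathbf c$, some $\sigma\in\{-1,1\}^{r+1}$ has $\mathbf c\cdot\mathbf e_\sigma\ge L\|\mathbf c\|_1$. So the convex hull of these $\mathbf e_\sigma$ contains the cube $[-L,L]^{r+1}$, and in particular the point $-(L/\Delta)\mathbf e_0$. Let $\theta_y$ play the mixture corresponding to this point with probability $\Delta/(L+\Delta)=O(\eps)$, and $\xi_0$ otherwise. The vectors then average to zero, which is (i).

\emph{Payoff against $\p^x$.} Under any $\xi_\sigma$, a far search due at $d$ is inverted with $O(1)$ other far searches, all due within $O(1)$ of $d$. Each such pair contributes $O(\eps^4e^{-\eps d})$ to \eqref{eq:decomp}, so together they contribute $O(\eps^3)$. At slot $s$, the hider is in a far box and undetected with probability $O(\eps e^{-\eps s})$. Hence each crossing at that slot is made with probability $(1+O(\eps))e^{-\eps s}$. It follows that
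\[
u(\p^x,\xi_\sigma)-\bar u(\p^x)=(1+O(\eps))\,\eps^3\Psi+O(\eps^3).
\]
By \eqref{eq:F}, we have $\Psi=O(1/\eps)$ for every $\sigma$. For $\sigma=0$, \eqref{eq:F} and \eqref{eq:sums} give
\[
\Psi=\frac{\varphi}{\eps L}+\frac{w_*f(y,x)}{\eps P_*}+O(1).
\]
Since $\theta_y$ plays $\xi_0$ with probability $1-O(\eps)$, (ii) follows.
\end{proof}

We can now solve the game up to an error of order $\eps^3$.

\begin{proposition}\label{prop:solve}
Put $\hat x\equiv X+(b-a)/2$. The following statements hold.
\begin{enumerate}
\item[(i)] $u(\p^X)=B(X)+\gamma a^2+O(\eps^3)$.
\item[(ii)] $v^*=B(X)+\gamma ab+O(\eps^3)$.
\item[(iii)] Every $\p$ with $u(\p)\ge v^*-\eps^3$ has $p_*=p^{\hat x}_*+O(\eps^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $a<b$, part (i) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper} with $x=X$ and $y=X-a$.

Both $X-a$ and $X+b$ minimize $f(y,\hat x)$ over $y\in U$. For these two values of $y$, the lemmas give
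\begin{equation}\label{eq:tight}
u(\p^{\hat x},\theta_y)\le u(\p^{\hat x})+O(\eps^3)\le v^*+O(\eps^3).
\end{equation}
Let $\theta$ play $\theta_{X-a}$ with probability $b/(a+b)$, and $\theta_{X+b}$ otherwise. By Lemma~\ref{lem:upper}(i), $\theta$ has the same payoff in every box. This payoff is at least $v^*$, and by \eqref{eq:tight} it is at most $v^*+O(\eps^3)$. Evaluating it against $\p^X$ with Lemma~\ref{lem:upper}(ii) proves (ii), because $(ba^2+ab^2)/(a+b)=ab$.

For $\p$ as in (iii), we have $u(\p,\theta_y)\ge v^*-\eps^3$. By Lemma~\ref{lem:upper}(i) and \eqref{eq:tight},
\[
(p_*-p^{\hat x}_*)(y-X)=u(\p,\theta_y)-u(\p^{\hat x},\theta_y)\ge-O(\eps^3).
\]
This holds both for $y-X=-a\le-1$ and for $y-X=b\ge1$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:member} gives the upper bound. For hardness, construct the game above from a quantified Boolean formula. Round the $\alpha_i$, and for \textsc{Response} also $\p^X$, to rationals. By Lemma~\ref{lem:trunc}, polynomially many digits ensure that every $u(\p)$ changes by at most $\eps^3/3$. Take $\zeta=\eps^3/3$. A valid answer for the rounded game is then a valid answer, with tolerance $\eps^3$, for the unrounded one.

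For \textsc{Value}, Proposition~\ref{prop:solve}(ii) gives
\[
\frac{v^*-\bar u(\p^X)}\gamma=LP_*\varphi+ab+O(1/P_*).
\]
Compute $\bar u(\p^X)$ to within $\eps^3$ by Lemmas~\ref{lem:trunc} and~\ref{lem:index}, and round the resulting estimate of the left side to the nearest integer. Since $\varphi$ is an integer and $0<ab<LP_*$, the remainder modulo $LP_*$ is $ab$. By \eqref{eq:three}, this decides the formula. For \textsc{Response}, the same argument with part (i) recovers $a^2$.

For \textsc{Hiding}, differentiating the definition of $\p^x$ gives
\[
\frac{d}{dx}\,p^x_*=-\eps p^x_*(1-p^x_*)=-2\gamma\bigl(1+O(1/P_*)\bigr).
\]
By Proposition~\ref{prop:visit}, $\hat x$ exceeds $X+R/2$ by at least $\frac12$ if the formula is true, and falls short of it by at least $\frac12$ otherwise. By Proposition~\ref{prop:solve}(iii), any valid answer $\p$ therefore satisfies
\[
p_*<p_*^{X+R/2}-\gamma/2\ \text{ if the formula is true},\qquad
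p_*>p_*^{X+R/2}+\gamma/2\ \text{ if it is false}.
\]
The threshold $p_*^{X+R/2}$ is explicit and can be computed to the required accuracy in polynomial time.
\end{proof}

\subsection{Further Discussion on Theorem~\ref{thm:main}}\label{sec:discuss}

For the hider, the reduction reads only one coordinate of the answer. It is thus PSPACE-hard to decide whether the optimal probability of hiding in a designated box lies below a given threshold, even under the promise that all optimal strategies agree on the answer.

For the searcher, the theorem restricts how good strategies can be described. With one site, Clarkson, Lin and Glazebrook (2023) show that it suffices to mix at most $n$ sequences, each given by the index rule and a tie-breaking order. Suppose that there were some format for search strategies in two-site games with two properties. First, valid descriptions can be recognized, and their guarantees $\max_iu(i,\theta)$ computed to within $\zeta$, in polynomial time. Second, some description of polynomial length always guarantees $v^*+\zeta$. Binary search with an NP oracle would then solve \textsc{Value}. Hence no such format exists unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. Under the same proviso, no mixed-integer linear program constructible in polynomial time gives the value to within $\zeta$.

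\section{Tractable Cases}\label{sec:easy}

The reduction uses a second site, very small detection probabilities, and a very small tolerance. This section applies standard tools to show that, with a fixed number of sites, it needs all three.

\begin{proposition}\label{prop:easy}
The following statements hold.
\begin{enumerate}
\item[(i)] With one site, all three tasks can be solved in polynomial time.
\item[(ii)] With a fixed number of sites, all three tasks can be solved in time polynomial in the input length and $1/\alpha_{\min}$.
\item[(iii)] With a fixed number of sites and $0<\eta<1$, the value can be computed to relative error $\eta$ in time polynomial in the input length and $1/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first reduce the other tasks to \textsc{Response}. Since $u$ is concave and lies between $t_{\min}$ and $M$, the points $(p_1,\dots,p_{n-1},z)$ with $0\le z\le u(\p)$ form a convex body with known inner and outer balls. An algorithm for \textsc{Response} gives a weak membership oracle for this body. With such an oracle, the ellipsoid method weakly maximizes a linear function in oracle-polynomial time (Gr\"otschel, Lov\'asz and Schrijver, 1988, Section~4.3). Maximizing $z$ and using Lemma~\ref{lem:trunc} solves \textsc{Value} and \textsc{Hiding}. Part (i) now follows from Lemma~\ref{lem:index}.

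For (ii), keep the first $H$ searches of each box, and regard search $k$ of box $i$ as a job of length $t_i$ and weight $p_i\alpha_i(1-\alpha_i)^k$. The least weighted sum of completion times of these jobs is at most $u(\p)$. Following an optimal schedule and then cycling through the boxes shows that it falls short by at most $(1-\alpha_{\min})^H(nH\tau+M)$. So it suffices to take $H$ polynomial in the input length and $1/\alpha_{\min}$.

This is a single-machine scheduling problem in which the sites are job families and the travel times are setup times. Monma and Potts (1989) show that some optimal schedule processes each family in nonincreasing order of weight divided by length. A dynamic program therefore solves it. The state is the current site and the number of jobs finished at each site, and a step costs its duration times the weight of the unfinished jobs. For a fixed number of sites there are polynomially many states.

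For (iii), combine the searches of box $i$ into batches of size $b_i\equiv\lceil\eta/(2n\alpha_i)\rceil$, with the outcome revealed at the end of a batch. The batched game has value at least $v^*$ and detection probabilities at least $1-e^{-\eta/(2n)}$. Given any search sequence, perform each whole batch in place of its first search. This adds no travel, and it delays each outcome by at most
\[
\sum_i(b_i-1)t_i\le\frac\eta{2n}\sum_i\frac{t_i}{\alpha_i}\le\frac{\eta v^*}2,
\]
because $v^*\ge t_i/\alpha_i$ for every $i$. The batched game thus has value at most $(1+\eta/2)v^*$. Round its detection probabilities by Lemma~\ref{lem:trunc} and apply (ii), with total error at most $\eta t_{\min}/2$.
\end{proof}

\section{Conclusion}\label{sec:conclude}

Clarkson and Lin (2024) identify free movement between boxes as a source of tractability in the discrete search game. When accuracy is measured in binary digits, a single travel time takes the game from polynomial time to PSPACE-completeness, and further sites make it no harder. The difficulty lies in deciding when to cross between the sites, because the best timing of one crossing can depend on exponentially many others. For a fixed number of sites, it disappears if detection probabilities are at least inverse polynomial, or if the value is wanted only to inverse-polynomial relative accuracy.

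Our construction relies on widely differing search times and detection probabilities. We do not know whether the two-site game remains hard with unit search times, as in Bram's original model. The complexity of the game with several searchers and no travel is also not settled here.

\appendix

\section{Evaluating the Index Rule in Polynomial Time}\label{app:index}

This appendix proves Lemma~\ref{lem:index}. Exponentially many searches may contribute to $\bar u(\p)$, so we cannot sum over them one at a time.

By Lemma~\ref{lem:trunc}, we may perturb the data so that every $p_i$ is positive, and so that the numbers $-\log(1-\alpha_i)$ and the differences between the numbers $\log(p_i\alpha_i/t_i)$ are known integer multiples of $2^{-q}$. Here $q$ is polynomial in the input length. Let the index rule break ties in favor of the higher-numbered box. Then
\[
\bar u(\p)=\sum_i\frac{p_it_i}{\alpha_i}+\sum_{i<j}T_{ij},
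\]
where $T_{ij}$ is the expected time spent searching one of the boxes $i,j$ while the hider is in the other.

Fix $i<j$, and record the searches of these two boxes as a word in the letters $\mathsf A$ and $\mathsf B$. Keep track of the two probabilities that the hider is in box $i$ or box $j$ and undetected, together with a running total for $T_{ij}$. The letter $\mathsf A$ adds $t_i$ times the second probability to the total and multiplies the first by $1-\alpha_i$. The letter $\mathsf B$ acts symmetrically. Each letter is therefore a nonnegative $3\times3$ matrix, and it remains to multiply these matrices along the word.

Let the integer $x$ be $2^q$ times the logarithm of the ratio of the index of $j$ to that of $i$. For certain positive integers $\lambda$ and $\mu$, the word is generated by the following rule: if $x<0$, write $\mathsf A$ and add $\lambda$ to $x$; otherwise write $\mathsf B$ and subtract $\mu$. After an initial run of one letter, whose length is found by division, $x$ stays in $[-\mu,\lambda)$.

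If $\lambda\ge\mu$, every $\mathsf A$ is from then on followed by at least $s=\lfloor\lambda/\mu\rfloor$ copies of $\mathsf B$. Treating $\mathsf A\mathsf B^s$ as a new letter $\mathsf A$ gives the same rule with $\lambda$ replaced by $\lambda-s\mu$. If $\lambda<\mu$, we similarly treat $\mathsf B\mathsf A^s$, with $s=\lfloor\mu/\lambda\rfloor$, as a new letter $\mathsf B$. This is Euclid's algorithm, so after polynomially many substitutions one of the two increments is zero. What remains is a finite run of one letter followed by infinitely many copies of the other.

The repeated letter has increment zero, so it contains searches of both boxes. Stop after $H$ copies of it. The omitted part is an optimal search of two boxes, and so contributes at most $(1-\alpha_{\min})^HM$. This is below the required error for some $H$ with polynomially many digits. Repeated squaring evaluates the truncated word with polynomially many matrix products. All entries are nonnegative, so the accumulated relative error is at most proportional to the length of the word times the rounding unit. Floating-point arithmetic with polynomially many digits therefore suffices. \qed

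\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barrington, D. A. M., Lu, C.-J., Miltersen, P. B., and Skyum, S. (1998). Searching constant width mazes captures the $\mathrm{AC}^0$ hierarchy. In \emph{Proceedings of STACS 1998}, 73--83.

Baston, V. and Kikuta, K. (2015). Search games on a network with travelling and search costs. \emph{International Journal of Game Theory}, 44:347--365.

Beame, P. W., Cook, S. A., and Hoover, H. J. (1986). Log depth circuits for division and related problems. \emph{SIAM Journal on Computing}, 15:994--1003.

Blackwell, D. and Girshick, M. A. (1954). \emph{Theory of Games and Statistical Decisions}. Wiley.

Bram, J. (1963). A 2-player $N$-region search game. IRM-31, Operations Evaluation Group, Center for Naval Analyses.

Chiu, A., Davida, G., and Litow, B. (2001). Division in logspace-uniform $\mathrm{NC}^1$. \emph{RAIRO Theoretical Informatics and Applications}, 35:259--275.

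Clarkson, J. and Lin, K. Y. (2024). Computing optimal strategies for a search game in discrete locations. \emph{INFORMS Journal on Computing}. arXiv:2305.10342.

Clarkson, J., Lin, K. Y., and Glazebrook, K. D. (2023). A classical search game in discrete locations. \emph{Mathematics of Operations Research}, 48:687--707.

Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C., and Tolias, T. (2026). Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869.

Gilbert, E. N. (1959). Optimal search strategies. \emph{Journal of the Society for Industrial and Applied Mathematics}, 7:413--424.

G\"oller, S. and Lohrey, M. (2010). Branching-time model checking of one-counter processes. In \emph{Proceedings of STACS 2010}. arXiv:0909.1102.

Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

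Ho, H.-M. and Ouaknine, J. (2015). The cyclic-routing UAV problem is PSPACE-complete. In \emph{Proceedings of FoSSaCS 2015}, 328--342.

Kasthurirangan, P. N., Nguyen, L., Perk, M., Chakraborty, N., and Mitchell, J. S. B. (2025). Provable methods for searching with an imperfect sensor. arXiv:2410.06069.

Kikuta, K. (1990). A hide and seek game with traveling cost. \emph{Journal of the Operations Research Society of Japan}, 33:168--187.

Kisi, T. (1966). On an optimal searching schedule. \emph{Journal of the Operations Research Society of Japan}, 8:53--65.

Lidbetter, T. (2025). A review of minimum cost box searching games. arXiv:2502.10551.

L\"ossner, U. and Wegener, I. (1982). Discrete sequential search with positive switch cost. \emph{Mathematics of Operations Research}, 7:426--440.

Matula, D. (1964). A periodic optimal search. \emph{American Mathematical Monthly}, 71:15--21.

Monma, C. L. and Potts, C. N. (1989). On the complexity of scheduling with batch setup times. \emph{Operations Research}, 37:798--804.

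Orlin, J. B. (1981). The complexity of dynamic languages and dynamic optimization problems. In \emph{Proceedings of STOC 1981}, 218--227.

Roberts, D. M. and Gittins, J. C. (1978). The search for an intelligent evader: Strategies for searcher and evader in the two-region problem. \emph{Naval Research Logistics Quarterly}, 25:95--106.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4:177--192.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In \emph{Proceedings of STOC 1973}, 1--9.

Trummel, K. E. and Weisinger, J. R. (1986). The complexity of the optimal searcher path problem. \emph{Operations Research}, 34:324--327.

von Stengel, B. and Werchner, R. (1997). Complexity of searching an immobile hider in a graph. \emph{Discrete Applied Mathematics}, 78:235--249.

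Wegener, I. (1985). Optimal search with positive switch cost is NP-hard. \emph{Information Processing Letters}, 21:49--52.

\endgroup
\end{document}
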